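# The Price of Convexity in Data-Driven Safe Controller Synthesis: Tight Margin Bounds for Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-based safety synthesis solves a convex program with one constraint per observed transition. It accepts the controller if the optimal slack is large relative to a Lipschitz constant. We ask how large this ratio, the *margin*, can be. We consider Lipschitz systems with $n$ states, $m$ inputs in a polytope and a fixed horizon $T$, which can be kept at distance $\eta$ from the unsafe set. We first show that the convex control barrier condition used in this approach is feasible exactly when all input sequences in one fixed face of the polytope are safe. It therefore never certifies a system that needs feedback. We then determine the best worst-case margin, as $\eta\to0$, of a replacement chosen independently of the system. For arbitrary convex constraint functions its order is $\eta^{1+\min\{n+m,\,mT\}}$. For convex conditions on a single time-invariant barrier, which treat all intermediate states alike and are sound for arbitrary maps, it is $\eta^{1+mT(T+1)/2}$. Without convexity it is $\eta$. Sample size lower bounds for the usual acceptance test follow.

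## I. Introduction

Safe controllers are commonly obtained from finite abstractions [1] or from control barrier functions (CBFs) [2]. When only a simulator is available, the barrier inequalities can be imposed on sampled transitions. Scenario theory [3], [4] then extends them to all transitions, provided that the optimal slack exceeds a Lipschitz constant times a sampling radius. See [5] for a survey.

This method uses a convex program, whereas the joint search for a barrier and a controller is not convex. Salamati et al. [6] obtain convexity through an additive coupling term, which also appears in [7]. Chen, Shang, Huang and Yin [8] keep this program and reduce the sampling radius by counting support constraints and validation failures, using the bound of [9]. Sharp posterior bounds based on the observed complexity are now known [10]. These advances concern the radius. They do not address how much slack survives the convexification.

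Qualitative results on convexity are well established. Control Lyapunov functions need not form a convex set [11]. Densities and occupation measures give convex formulations for known models [12], [13], and so does treating the input as random [14]. We know of no earlier bound on the margin that holds for every convex formulation.

In this work, we determine the cost of convexity for Lipschitz systems with clearance $\eta$ over a fixed horizon.

- The condition of [6], [8] certifies only systems that are safe under a constant input known in advance. Theorem 1 characterizes these systems exactly.
- The best worst-case margin of a convex program fixed in advance, with any number of variables, has order $\eta^{1+\min\{n+m,mT\}}$ (Theorem 2).
- For the single-barrier programs of Definition 3, the best order is $\eta^{1+mT(T+1)/2}$ with convexity and $\eta$ without it (Theorem 3).

Our constructions adapt the occupation measures of [13] and the input averaging of [14]. The use of disjoint perturbations is a standard device, akin to block sensitivity [15]. The contribution is the characterization and the matching exponents.

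Section II states the problem, and Section III recalls the scenario method. Section IV contains the results and proofs. Section V revisits the room temperature example of [8], and Section VI concludes.

## II. Preliminary and Problem Statement

### A. Notations

All distances are Euclidean, $t_+=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector. We write $\operatorname{avg}_u$ for the mean under the uniform distribution on the input set. The positive constants $c_1,c_2$ may change from line to line. They, and the threshold implicit in "small $\eta$", depend only on the data $X,U,X_0,X_u,T,\Lambda$ below.

### B. System Model

We consider $x_{t+1}=f(x_t,u_t)$ with $f:\Delta\to X$ and $\Delta=X\times U$. The following assumptions hold throughout.

- $X\subset\mathbb R^n$ is compact and convex, and $U\subset\mathbb R^m$ is a compact polytope. Both have nonempty interior, and $n,m,T\ge1$.
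- The initial set $X_0$ and the unsafe set $X_u$ are nonempty, disjoint, compact subsets of $X$.

States in $X_1=X\setminus(X_0\cup X_u)$ are called *intermediate*. A controller $C:X\to U$ is *safe* for $f$ if all closed-loop trajectories from $X_0$ avoid $X_u$ at times $0,\dots,T$.

Fix $\Lambda>0$, and let $\mathcal F$ be the class of $\Lambda$-Lipschitz maps $\Delta\to X$. Put $s(x)=\operatorname{dist}(x,X_u)$ and
$$V_0=s,\qquad V_{j+1}(x)=\min\Big\{s(x),\ \max_{u\in U}V_j(f(x,u))\Big\}.\tag{1}$$
For $f\in\mathcal F$, the function $V_j$ is $\Lambda_1^j$-Lipschitz, where $\Lambda_1=\max\{1,\Lambda\}$. The systems with *clearance* $\eta$ form the class
$$\mathcal F_\eta=\{f\in\mathcal F: V_T\ge\eta\text{ on }X_0\}.$$
Such a system can be kept at distance at least $\eta$ from $X_u$ for $T$ steps from every initial state.

We fix a segment for later use. Choose an interior point of $X$ whose distance $R$ to $X_u$ satisfies $0<R<\frac12\min_{X_0}s$. Write it as $o+Re$, where $o$ is a nearest point of $X_u$ and $\|e\|=1$. Then
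$$o+te\in X_1\quad\text{and}\quad s(o+te)=t\qquad(0<t\le R).\tag{2}$$

### C. Problem Statement

**Definition 1 (Scheme).** A *scheme* is a set $D$ together with, for each $d\in D$, a residual $g_d:\Delta\times X\to\mathbb R$ and a controller $C_d$. None of these depends on $f$. We say that $d$ *certifies* a map $f:\Delta\to X$ if $g_d(\delta,f(\delta))<0$ for all $\delta\in\Delta$. The scheme is

- *sound* if $C_d$ is safe for every map that $d$ certifies;
- *convex* if $D$ is a convex subset of a real vector space and $g_d(\delta,x')$ is convex in $d$.

Residuals can be rescaled, so we normalize the Lipschitz constant to one. The *margin* on $f\in\mathcal F$ and the *worst-case margin* are
$$\mu(f)=\sup\Big\{-\max_{\delta}g_d(\delta,f(\delta)):\ g_d\text{ is 1-Lipschitz}\Big\},\qquad \mu_\eta=\inf_{f\in\mathcal F_\eta}\mu(f).$$

**Problem 1.** Find the largest order of $\mu_\eta$, as $\eta\to0$, among sound convex schemes. The scheme may depend on $\eta$.

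## III. Scenario Approach using Barrier Certificates

**Definition 2 (CBF, [6], [8]).** A function $B:X\to\mathbb R$ is a *CBF* if there are $F:X\to U$ and reals $\gamma,\lambda,c$, with $c\ge0$ and $\lambda-\gamma\ge cT$, such that $B<\gamma$ on $X_0$, $B\ge\lambda$ on $X_u$, and
$$B(f(x,u))+\mathbf 1^\top(u-F(x))\le B(x)+c\qquad\forall(x,u)\in\Delta.\tag{3}$$

Taking $u=F(x)$ shows that $F$ is safe. The conditions are jointly convex in $(B,F,\gamma,\lambda,c)$.

To use a convex scheme with data, one restricts it to a convex subset $D'$, such as a set of polynomials with bounded coefficients. One draws $\delta_1,\dots,\delta_N$ independently from a distribution $\mathbb P$ and computes
$$K_N^*=\inf_{d\in D'}\max_{i\le N}g_d(\delta_i,f(\delta_i)).$$
Suppose that every ball of radius $r\le r_0$ centered in $\Delta$ has probability at least $\mathcal U(r)=c_0r^{n+m}$. The solution is accepted if
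$$K_N^*+L\,\mathcal U^{-1}(\epsilon)\le0.\tag{4}$$
Here $\epsilon$ is a prior [6] or posterior [8] bound on the violation probability, and $L>0$ is a Lipschitz constant of $\delta\mapsto g_d(\delta,f(\delta))$. Since $f$ is unknown, we assume that $L$ is valid for all $d\in D'$ and all $f\in\mathcal F$.

The next definition allows a general coupling term in place of the one in (3).

**Definition 3 (Barrier scheme).** A *barrier scheme* is a scheme whose elements are pairs of functions $B:X\to\mathbb R$ and $Q:\Delta\to\mathbb R$, with residual $B(x')-Q(x,u)$. It must also be closed under relabeling of intermediate states: if $\pi:X\to X$ fixes $X_0\cup X_u$ pointwise and maps $X_1$ into $X_1$, then
$$(B,Q)\in D\ \Longrightarrow\ \big(B\circ\pi,\ Q(\pi(\cdot),\cdot)\big)\in D.$$

Closure holds whenever the same condition is imposed on $(B(x),Q(x,\cdot))$ at every intermediate state. The condition may involve shared variables such as $c$ and local variables such as $F(x)$. Thus Definition 2 gives a sound convex barrier scheme, with $Q(x,u)=B(x)+c-\mathbf 1^\top(u-F(x))$. Restricting a scheme to a template can only lower its margin.

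We will use a standard minimax statement.

**Lemma 1 ([16]).** Let $Z$ be a compact metric space and $D$ a convex set. Let $G_d:Z\to\mathbb R$ be continuous for each $d\in D$, with $G_d(z)$ convex in $d$. If $\max_ZG_d\ge K$ for all $d$, then there is a probability measure $\nu$ on $Z$ with $\int G_d\,d\nu\ge K$ for all $d$.

## IV. Main Results on the Price of Convexity

### A. What the Existing Condition Certifies

Let $U^+$ be the face of $U$ on which $\mathbf 1^\top u$ is largest. For a box, it is the single point where every input is at its upper limit.

**Theorem 1.** For $f\in\mathcal F$, the following are equivalent.

1. A CBF in the sense of Definition 2 exists.
2. Every trajectory from $X_0$ with inputs in $U^+$ avoids $X_u$ up to time $T$.
3. A polynomial CBF with constant $F\in U^+$ exists.

*Proof.* Assume 1. For $u\in U^+$ we have $\mathbf 1^\top(u-F(x))\ge0$, so (3) gives $B(f(x,u))\le B(x)+c$. Hence $B(x_t)<\gamma+cT\le\lambda$ for $t\le T$, which proves 2.

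Assume 2. Define $W_j$ by (1), with $\min_{u\in U^+}$ in place of $\max_{u\in U}$. These functions are continuous and nonincreasing in $j$, and $\eta_0=\min_{X_0}W_T>0$. Put
$$B_0=-\sum_{j=0}^T\min\{1,W_j/\eta_0\}.$$
Then $B_0=-(T+1)$ on $X_0$ and $B_0=0$ on $X_u$. For $u\in U^+$ we have $W_j(f(x,u))\ge W_{j+1}(x)$, and therefore $B_0(f(x,u))\le B_0(x)+1$.

Let $P$ be a polynomial within $\zeta=1/(2T+3)$ of $B_0$ on $X$. Set $\gamma=-(T+1)+2\zeta$, $\lambda=-\zeta$ and $c=1+2\zeta$. Then $\lambda-\gamma=cT$, the two level conditions hold for $P$, and $P(f(x,u))\le P(x)+c$ for $u\in U^+$.

Fix $u^+\in U^+$. Writing $u\in U$ as a convex combination of vertices shows that $\operatorname{dist}(u,U^+)$ is at most a constant times $\mathbf 1^\top(u^+-u)$. Since $P\circ f$ is Lipschitz, there is $H>0$ such that
$$P(f(x,u))\le P(x)+c+H\,\mathbf 1^\top(u^+-u)\quad\text{on }\Delta.$$
Dividing $P,\gamma,\lambda,c$ by $H$ gives 3 with $F\equiv u^+$. Clearly 3 implies 1. ∎

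### B. Arbitrary Convex Schemes

Theorem 1 shows that (3) must be replaced if feedback is needed. We first allow any convex replacement.

**Theorem 2.** Let $k=\min\{n+m,mT\}$ and let $\eta$ be small.

1. Every sound convex scheme has $\mu_\eta\le c_2\eta^{1+k}$. This holds even if soundness is required only for maps in $\mathcal F$.
2. There is a sound convex scheme with $\mu_\eta\ge c_1\eta^{1+k}$ whose scenario programs are finite linear programs.

*Proof of 1.* We construct a system with no safe controller, which can be repaired in many disjoint places.

*Step 1: the unsafe system.* Assume first that $T\ge2$. Take $0<\varrho\le R/2$ such that the closed ball of radius $\varrho$ about $o+Re$ lies in $X$. For $0<\kappa\le1/6$ and $1\le t\le T-1$, put
$$\iota_t(\xi)=o+\kappa^t(Re+\varrho\xi),\qquad Y_t=\{\iota_t(\xi):\|\xi\|\le1\},$$
and let $Y_0=X_0$. By convexity $Y_t\subset X$. For $x\in Y_t$ and $t\ge1$, (2) gives
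$$\tfrac12\kappa^tR\le s(x)\le\|x-o\|\le\tfrac32\kappa^tR.\tag{5}$$

Choose linear maps $E_0,\dots,E_{T-2}:\mathbb R^m\to\mathbb R^n$, with $\|E_tu\|\le1/2$ on $U$, whose ranges together span a space of dimension $\min\{n,m(T-1)\}$. For $x\in Y_t$ with $t\le T-2$, define
$$h(x,u)=\iota_{t+1}\big(\tfrac12(\xi+E_tu)\big),$$
where $x=\iota_t(\xi)$ if $t\ge1$, and $\xi=0$ if $t=0$. On $Y_{T-1}\times U$, set $h=o$.

On each piece, $h$ is $O(\kappa)$-Lipschitz. For $t<t'$, the sets $Y_t$ and $Y_{t'}$ are at least $\kappa^tR/4$ apart, while their images lie within $\frac32\kappa^{t+1}R$ of $o$. So we can fix $\kappa$ such that $h$ is $\Lambda/2$-Lipschitz. Extend $h$ to $\Delta$ with the same constant by Kirszbraun's theorem, and project its values onto $X$. Every trajectory of $h$ from $X_0$ reaches $o\in X_u$ at time $T$.

*Step 2: the repairs.* The pairs $(x_{T-1},u_{T-1})$ reachable under $h$ form a convex set of dimension $k$, which is the same for all initial states. Their $\xi$-coordinates have norm at most $1/2$. Choose $J\ge c_1\eta^{-k}$ points $\bar\delta_j$ in this set, at mutual distances at least $4\eta/\Lambda$, and put
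$$\omega_j(\delta)=\big(\eta-\tfrac\Lambda2\|\delta-\bar\delta_j\|\big)_+,\qquad f_j=h+\omega_je.$$
For small $\eta$, each $\omega_j$ vanishes outside $Y_{T-1}\times U$, so $f_j\in\mathcal F$. Steering to $\bar\delta_j$ and using (2) and (5) gives $f_j\in\mathcal F_\eta$. Moreover, $\sum_j\omega_j\le\eta$.

If $T=1$, take $h\equiv o$ and $J\ge c_1\eta^{-m}$ disjoint bumps that depend only on $u$. They have the same properties.

*Step 3: averaging.* Suppose $\mu(f_j)>\eta/J$ for all $j$. Choose $d_j$ with $g_{d_j}$ 1-Lipschitz and $g_{d_j}(\delta,f_j(\delta))<-\eta/J$ on $\Delta$. Their mean $\bar d$ satisfies
$$g_{\bar d}(\delta,h(\delta))\le\frac1J\sum_j\big[g_{d_j}(\delta,f_j(\delta))+\omega_j(\delta)\big]<0.$$
Thus $\bar d$ certifies $h\in\mathcal F$, contradicting soundness. Hence $\mu_\eta\le\eta/J$. ∎

*Proof of 2.* *Step 1: the scheme.* Put
$$A_0=1,\quad A_{t+1}=\Lambda(A_t+3)+2,\quad A=\max_{t\le T}A_t,\quad r=\frac{\eta}{A+2}.$$
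Take maximal $r$-separated sets $G_0\subset X_0$, $G\subset X$ and $H\subset U$, with $G_0\subset G$. A ball of radius $Ar$ contains at most $k_0=(2A+1)^n$ points of $G$. Let
$$M=\min\{|G|,(k_0|H|)^{T-1}\},\qquad\theta=\frac1{2T(k_0+1)M|H|}.$$
Since $|G|\le c_2r^{-n}$ and $|H|\le c_2r^{-m}$, we have $\theta\ge c_1\eta^k$.

Form a layered graph with nodes $(t,z)$, where $0\le t\le T$, $z\in G$ and $s(z)>Ar$. For each $v\in H$, an edge $E=(t,z,v,z')$ joins $(t,z)$ to $(t+1,z')$. Associate with it
$$\Gamma_E=\{(x,v,x')\in\mathbb R^n\times\{v\}\times\mathbb R^n:\ \|x-z\|\le A_tr,\ \|x'-z'\|\ge A_{t+1}r\}$$
and $\chi_E=(r-\operatorname{dist}(\cdot,\Gamma_E))_+$.

A decision $d$ consists of a nonnegative unit flow $w^a$ from $(0,a)$ to layer $T$ for each $a\in G_0$. Its residual is
$$g_d=\max_{a,t,z,v}\ \sum_{z'}w^a(t,z,v,z')\,\chi_{(t,z,v,z')}\ -\ \theta r.$$
The decisions form a polytope. The residual is a maximum of finitely many affine functions of $d$. It is 1-Lipschitz in the transition, because the weights in each sum total at most one.

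*Step 2: margin.* Let $f\in\mathcal F_\eta$. For each $a\in G_0$, take a trajectory $(x_t,u_t)$ from $a$ with $s(x_t)\ge\eta$ throughout. Round states and inputs within distance $r$ to $z_t\in G$ and $v_t\in H$, with $z_0=a$. Since $s(z_t)\ge\eta-r>Ar$, this is a path in the graph. Send the whole flow $w^a$ along it.

Let $E$ be its edge at layer $t$. Suppose that $(\delta,f(\delta))$ is at distance less than $r$ from some $(x,v_t,x')\in\Gamma_E$. Then $\|\delta-(x_t,u_t)\|<(A_t+3)r$, so
$$\|x'-z_{t+1}\|<r+\Lambda(A_t+3)r+r=A_{t+1}r.$$
This contradicts the definition of $\Gamma_E$. Hence $\chi_E$ vanishes on the graph of $f$, and $\mu(f)\ge\theta r\ge c_1\eta^{1+k}$.

*Step 3: soundness.* Let $d$ certify an arbitrary map $f$, and fix $a$. Call an edge *heavy* if its flow is at least $\theta$, and *light* otherwise. Since $\chi_E=r$ on $\Gamma_E$, every heavy edge satisfies
$$x\in X,\ \|x-z\|\le A_tr\ \Longrightarrow\ \|f(x,v)-z'\|<A_{t+1}r.\tag{6}$$

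Fix $(t,z,v)$ and evaluate $g_d$ at $(z,v,f(z,v))$. The edges $(t,z,v,z')$ with $\|z'-f(z,v)\|\ge A_{t+1}r$ carry less than $\theta$ in total, and there are at most $k_0$ others. So at most $k_0$ edges with this $(t,z,v)$ are heavy, and the light ones carry at most $(k_0+1)\theta$ in total.

Consequently, in each layer $t<T$, at most $M$ nodes can be reached from $(0,a)$ through heavy edges. The light edges leaving these nodes carry at most $TM|H|(k_0+1)\theta=1/2$. If no heavy path reached layer $T$, the whole unit flow would cross these edges. Hence a heavy path $(z_t^a,v_t^a)$ exists, and it can be selected from $d$ alone.

Let $i(x)$ be the least $t$ such that $\|x-z^a_t\|\le A_tr$ for some $a$. When $i(x)<T$, let $C_d(x)$ be a corresponding input $v^a_{i(x)}$. Elsewhere, define $C_d$ arbitrarily. We have $i=0$ on $X_0$. By (6), the index increases by at most one per step while it is below $T$. Every state with a finite index lies outside $X_u$, so $C_d$ is safe. ∎

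**Remark 1.** The proof of part 1 also covers unions of $S$ convex schemes. One of them contains at least $J/S$ of the decisions $d_j$, which gives $\mu_\eta\le c_2S\eta^{1+k}$. A bounded number of binary variables therefore does not improve the exponent.

### C. Barrier Schemes

The exponent in Theorem 2 stops growing with $T$. With a single barrier, it grows quadratically.

**Theorem 3.** Let $\eta$ be small.

1. Every sound convex barrier scheme has $\mu_\eta\le c_2\eta^{1+mT(T+1)/2}$.
2. The linear conditions (10) below define a sound convex barrier scheme with $\mu_\eta\ge c_1\eta^{1+mT(T+1)/2}$.
3. Without convexity, there is a sound barrier scheme with $\mu_\eta\ge c_1\eta$. No sound scheme has $\mu_\eta>\eta$.

We first show that convexity commits a barrier scheme to one weighting of times and inputs, whatever the system.

**Lemma 2.** Fix a sound convex barrier scheme and $z_0\in X_0$, and put $z_T=o$. There are nonnegative measures $\nu_0,\dots,\nu_{T-1}$ on $U$, of total mass one, with the following property. Suppose that $f\in\mathcal F$ takes values in the closure $\overline{X_1}$, that $(B,Q)\in D$ is continuous, and that $Q\ge B\circ f+\mu$ with $\mu>0$. Then, for all $z_1,\dots,z_{T-1}\in\overline{X_1}$,
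$$\mu\le\sum_{t=0}^{T-1}\int_U\big[B(z_{t+1})-B(f(z_t,u))\big]\,d\nu_t(u).\tag{7}$$

*Proof.* Put $y_0=z_0$ and $y_T=o$, and fix distinct $y_1,\dots,y_{T-1},y_*\in X_1$. Let $D_*$ consist of the pairs in $D$ for which $B(y_*)<Q$ everywhere and every $Q(x,\cdot)$ is continuous. This set is convex.

Consider the map that sends $(y_t,u)$ to $y_{t+1}$ for $t<T$, and every other pair to $y_*$. It has no safe controller, so it cannot be certified. Hence every pair in $D_*$ satisfies
$$\max_{t<T,\ u\in U}\big[B(y_{t+1})-Q(y_t,u)\big]\ge0.$$
Lemma 1, applied on $\{0,\dots,T-1\}\times U$, gives measures such that
$$\sum_t\int_U\big[B(y_{t+1})-Q(y_t,u)\big]\,d\nu_t(u)\ge0\quad\text{on }D_*.\tag{8}$$

Now take $f,B,Q,\mu$ as in the statement, with $z_1,\dots,z_{T-1}\in X_1$. Choose $z_*\in X_1$ with $B(z_*)<\inf_{X_1}B+\mu$. Since $f$ takes values in $\overline{X_1}$, we have $B(z_*)<Q$ everywhere.

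Let $\pi$ send $y_t$ to $z_t$ and $y_*$ to $z_*$, and fix all other states. The relabeled pair lies in $D_*$. Inequality (8) for this pair, together with $Q\ge B\circ f+\mu$, gives (7). Continuity extends it to $\overline{X_1}$. ∎

*Proof of Theorem 3, part 1.* *Step 1: the system.* Put $l_0=0$ and $l_{j+1}=\eta+l_j/\Lambda$. This sequence is increasing, and $l_{T+1}\le c_2\eta\le R$ for small $\eta$. For $v\in U$, define
$$f_v(x,u)=o+\min\big\{\Lambda(s(x)-\eta)_+,\ (l_T-\Lambda\|u-v\|)_+\big\}\,e.$$
This map lies in $\mathcal F$ and takes values in $\overline{X_1}$. From $X_0$, the constant input $v$ gives $s(x_t)=l_{T+1-t}\ge\eta$ for $1\le t\le T$. Hence $f_v\in\mathcal F_\eta$. Every input outside $N_v=\{u:\|u-v\|<l_T/\Lambda\}$ leads to $o$.

Take the measures from Lemma 2, and let $\alpha_t=\nu_t(U)$. There are $J\ge c_1\eta^{-m}$ disjoint sets $N_v$. Average $\sum_{t:\alpha_t>0}\nu_t(N_v)/\alpha_t$ over them. This yields a $v$ with
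$$\nu_t(N_v)\le p\,\alpha_t\quad\text{for all }t,\qquad p=T/J.$$
For small $\eta$, we have $p\le1/4$. Fix $f=f_v$, and suppose that $(B,Q)\in D$ has a 1-Lipschitz residual and $Q\ge B\circ f+\mu$ with $\mu>0$.

*Step 2: inequalities for the weights.* Put
$$I_j=\{o+te:0\le t\le l_j\},\qquad a_j=B(o)-\min_{I_j}B.$$
Then $a_0=0$ and $0\le a_j\le l_j$. The map $f$ sends $I_j\times U$ into $I_{j-1}$, takes all its values in $I_T$, and satisfies $f(o,u)=o$.

Applying (7) with $z_1=\dots=z_{T-1}=o$ gives
$$\mu\le S:=p\,\alpha_0a_T.$$
In particular, $S>0$. Now replace one $z_t$ by a minimizer of $B$ on $I_j$. Then (7) gives
$$\alpha_{t-1}a_j\le S+p\,\alpha_ta_{j-1}\qquad(1\le t\le T-1,\ 1\le j\le T).\tag{9}$$

*Step 3: two diagonals.* Put $S'=S/(1-p)$, so that (9) reads
$$\alpha_{t-1}a_j-S'\le p\,(\alpha_ta_{j-1}-S').$$
Starting from $\alpha_{T-1}a_0=0$ and decreasing $t$, we obtain
$$\alpha_{t-1}a_{T-t}\le S'\qquad(1\le t\le T-1).$$
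On the next diagonal, $\alpha_0a_T-S'=S'(1-2p)/p\ge S'/(2p)$. Increasing $t$, we obtain
$$\alpha_ta_{T-t}\ge\tfrac12S'p^{-(t+1)}\qquad(1\le t\le T-1).$$
Dividing the two bounds gives $\alpha_{t-1}\le2p^{t+1}\alpha_t$. Since $\alpha_{T-1}\le1$,
$$\mu\le p\,\alpha_0a_T\le2^{T-1}p^{1+2+\dots+T}\,l_T\le c_2\eta^{1+mT(T+1)/2}.\qquad∎$$

*Proof of part 2.* *Step 1: the scheme.* Put
$$\sigma=\frac{\eta}{2T+1},\qquad p=\min\Big\{1,\frac{\sigma}{\Lambda_1^T\operatorname{diam}U}\Big\}^m,\qquad b_{T+1}=\frac{2\sigma}{(1+\Lambda)\Lambda_1^T}.$$
For $j=T+1,\dots,1$, set $\rho_j=(p/4)^{T+1-j}$ and $b_{j-1}=\rho_jb_j/4$. Both sequences increase with $j$, and
$$b_0=4^{-(T+1)}(p/4)^{T(T+1)/2}\,b_{T+1}\ge c_1\eta^{1+mT(T+1)/2}.$$
Let $D$ consist of the pairs $(B,Q)$, with each $Q(x,\cdot)$ continuous, such that
$$\begin{gathered}B\le-b_T\ \text{ on }X_0,\qquad B\ge0\ \text{ on }X_u,\\ \operatorname{avg}_uQ(x,u)\le\rho_iB(x)+3b_{i-1}\qquad(x\in X,\ 1\le i\le T).\end{gathered}\tag{10}$$
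The controller selects $C(x)\in\arg\min_uQ(x,u)$. This is a convex barrier scheme.

*Step 2: soundness.* Suppose that $(B,Q)$ certifies $f$ and that $B(x)\le-b_i$ with $1\le i\le T$. Then
$$B(f(x,C(x)))<\min_uQ(x,u)\le-\rho_ib_i+3b_{i-1}=-b_{i-1}.$$
Thus $B(x_t)\le-b_{T-t}<0$ for $t\le T$, and $C$ is safe.

*Step 3: margin.* For $f\in\mathcal F_\eta$, use (1) to define
$$\phi_j=\min\{1,(V_j/\sigma-2j)_+\},\qquad B=-\tfrac12\max_{0\le j\le T}b_{j+1}\phi_j,\qquad Q=B\circ f+b_0.$$
The function $B$ is $1/(1+\Lambda)$-Lipschitz, so the residual is 1-Lipschitz. The residual equals $-b_0$ on the graph of $f$. Also, $B=0$ on $X_u$ and $B=-2b_T$ on $X_0$. It remains to check the second line of (10).

Fix $x$. Let $j$ be the largest index with $\phi_j(x)>0$, taking $j=0$ if there is none. Then $B(x)\ge-b_{j+1}/2$. For $i>j$,
$$\rho_iB(x)+3b_{i-1}\ge-\tfrac12\rho_ib_i+3b_{i-1}=b_{i-1}\ge b_0\ge\operatorname{avg}_uQ(x,u).$$

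Now let $1\le i\le j$. Some $u^*$ satisfies $V_{j-1}(f(x,u^*))>2j\sigma$. Hence $\phi_{j-1}(f(x,u))=1$ whenever $\|u-u^*\|\le\sigma/\Lambda_1^T$. Shrinking $U$ about $u^*$ shows that these inputs fill at least a fraction $p$ of $U$. Since $\rho_ib_{j+1}\le\rho_jb_{j+1}=pb_j$,
$$\operatorname{avg}_uQ(x,u)\le b_0-\tfrac12pb_j\le3b_{i-1}+\rho_iB(x).$$
Thus $(B,Q)\in D$ and $\mu(f)\ge b_0$. ∎

*Proof of part 3.* Replace $\operatorname{avg}_u$ by $\min_u$ in (10), and set $p=1$. The proof of part 2 still applies, using the single input $u^*$, and gives $b_0\ge c_1\eta$.

For the upper bound, take $h$ and $f_1$ from the proof of Theorem 2. They differ by at most $\eta$, so a decision with margin greater than $\eta$ on $f_1$ would certify $h$. ∎

**Remark 2.** Conditions (10) are compatible with polynomial templates. Given the pair in Step 3, choose polynomials with $B\le\tilde B\le B+b_0/3$ and $Q-b_0/3\le\tilde Q\le Q$. They satisfy (10) and certify $f$. Hence every system in $\mathcal F_\eta$ has a polynomial certificate of this form. We do not bound its degree.

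### D. Consequences for the Sample Size

The sampled slack can exceed the true slack, so a further argument is needed to pass from margins to sample sizes. A related sensitivity analysis of scenario values appears in [17].

**Corollary 1.** For each $\eta$, consider a scenario program as in Section III, obtained from a sound convex scheme. Put $\alpha=1+\min\{n+m,mT\}$, or $\alpha=1+mT(T+1)/2$ if the schemes are barrier schemes. Fix $\mathbb P$, $\mathcal U$ and $\tau>1$. Suppose that the possibly data-dependent $\epsilon$ in (4) is always at least $\tau/N$. If
$$\eta\to0,\qquad N\to\infty,\qquad N=o\big(\eta^{-(n+m)\alpha}\big),$$
then there are systems in $\mathcal F_\eta$ on which (4) holds with probability at most $1/\tau+o(1)$.

*Proof.* Let $d\in D'$. Constant maps belong to $\mathcal F$, so $g_d$ is $L$-Lipschitz in $\delta$. Given $\delta$ and nearby points $x',x''\in X$, choose $\delta'$ at distance $\|x'-x''\|/\Lambda$ from $\delta$. Some map in $\mathcal F$ sends $\delta$ to $x'$ and $\delta'$ to $x''$. Hence
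$$|g_d(\delta,x')-g_d(\delta,x'')|\le2L\|x'-x''\|/\Lambda.$$
As $X$ is convex, $g_d$ is $L(1+2/\Lambda)$-Lipschitz.

Apply Theorem 2 or 3 to the rescaled scheme. This gives $f\in\mathcal F_\eta$ with $\max_\delta g_d(\delta,f(\delta))\ge-c_2L\eta^\alpha$ for all $d\in D'$. Let $\nu$ be the corresponding measure from Lemma 1. Comparing each $\delta$ with its nearest sample and integrating yields
$$K_N^*\ge-c_2L\eta^\alpha-LZ,\qquad Z=\int\min_i\|\delta-\delta_i\|\,d\nu(\delta).$$

For fixed $\delta$ and $t\le\mathcal U(r_0)$, the variable $\mathcal U(\min_i\|\delta-\delta_i\|)$ exceeds $t$ with probability at most $(1-t)^N$. This variable is also bounded by $\mathcal U(\operatorname{diam}\Delta)$. Jensen's inequality and Fubini's theorem therefore give $\mathbb E\,\mathcal U(Z)\le(1+o(1))/N$.

Since $\eta^\alpha=o(N^{-1/(n+m)})$, test (4) forces $\mathcal U(Z)\ge(1-o(1))\tau/N$. Markov's inequality completes the proof. ∎

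**Remark 3.** With $N_0$ validation samples and confidence $1-\beta$, the equation defining $\epsilon$ in [8, Thm. 2] implies $(1-\epsilon)^{N+N_0}\le\beta$. For $N_0\le N/2$ and $\beta=0.05$, as used there, Corollary 1 applies with $\tau=1.99$ for large $N$.

Conversely, a margin $\mu>0$ can be verified on a grid of $O(\mu^{-(n+m)})$ points. The scheme in part 3 of Theorem 3 thus needs only $O(\eta^{-(n+m)})$ grid samples. Corollary 1 is a limit on test (4) for a convex program fixed in advance, and is not an information-theoretic bound. It does not cover programs chosen after inspecting data, or tests that use local Lipschitz constants.

## V. Case Study of Room Temperature Control

The example in [8] is
$$x_{t+1}=x_t+0.04(15-x_t)+0.018(45-x_t)u_t,$$
with $X=[22.5,26.5]$, $X_0=[24,25]$, $X_u=[22.5,23]\cup[26,26.5]$, $U=[0,1]$ and $T=5$. We clip successors to $X$.

**The reported controller.** Here $U^+=\{1\}$. Full heating gives $x_{t+1}=0.942x_t+1.41$, which leaves $X_0$ invariant. By Theorem 1, a CBF exists.

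The proof of that theorem also shows that raising $F$ never hurts (3), so the program has no incentive to use feedback. Evaluating the quartic controller printed in [8] gives:

| $x$ | 22.5 | 24.5 | 26.5 |
|---|---|---|---|
| $C(x)$ | 0.8505 | 0.8506 | 0.8507 |

These values are essentially constant and lie within $10^{-3}$ of $1+K_N^*=0.851$. This would be expected if the slack were also applied to the input bound, although we have not inspected the implementation.

**Two changes that destroy every CBF.** First, enlarge the input set to $[0,2]$. Under $u\equiv2$, the trajectory from $25$ continues through $25.32$, $25.62$, $25.89$ and $26.14$, and so enters $X_u$. By Theorem 1, no CBF of any form satisfies Definition 2, although the safe input $u\equiv1$ is still available.

Second, keep the original heater but use $1-u$ as the input variable. The face $U^+$ now means that the heater is off. The trajectory from $24$ continues through $23.64$, $23.29$ and $22.96$, so again no CBF exists. In both cases, conditions (10) have a polynomial solution that certifies the system for small $\eta$.

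**Worst-case cost.** For $n=m=1$ and $T=5$, our results give the orders below. They refer to the hardest systems in $\mathcal F_\eta$, not to this particular room.

| Scheme | Best margin | Samples |
|---|---|---|
| Barrier, without convexity | $\eta$ | $O(\eta^{-2})$ on a grid |
| Arbitrary convex | $\eta^{3}$ | $\Omega(\eta^{-6})$ in the sense of Corollary 1 |
| Convex barrier | $\eta^{16}$ | $\Omega(\eta^{-32})$ in the sense of Corollary 1 |

## VI. Conclusion

We showed that the additive convex CBF condition is equivalent, for Lipschitz systems, to safety under all inputs in a fixed face of the input polytope. Convex programs can certify every Lipschitz system with a given small clearance, but they lose margin in doing so. For a fixed horizon, we found the exact exponent of this loss, both for arbitrary convex schemes and for the barrier schemes of Definition 3. The exponents for smoother systems and for a prescribed number of barriers remain open.
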